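# Convergence of the Best Response Algorithm Is Undecidable Just Beyond the Contraction Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $m$-strongly monotone game with $N$ agents whose gradients are $L$-Lipschitz in the opponents' actions. Simultaneous best response is known to converge, and to track a moving equilibrium, when $\rho=L\sqrt{N-1}/m<1$. We ask how far this condition can be extended to an exact test for quadratic games with box constraints and rational data. For $\rho\le1$, convergence from every initial profile is decidable in polynomial time. For $\rho\le1+\epsilon$ it is undecidable, for every $\epsilon>0$ and every $N\ge2$, with vector actions of one fixed dimension. The same holds for bounded regret, and for tracking under small variations of the linear cost terms. Scalar actions behave differently. If $m\ge0.99L\sqrt N$, convergence is equivalent to the absence of a two-cycle, and deciding it is coNP-complete. Under $m\ge L\sqrt N/6$ it is undecidable for a fixed number of agents.

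## I. Introduction

Strongly monotone games have a unique Nash equilibrium [1] and are a standard model for learning in markets and networks. One of the simplest learning rules lets all agents best respond to the previous action profile. Wang, Shen, Zavlanos and Johansson [2] prove that this rule converges exponentially and has bounded regret if $m>L\sqrt{N-1}$. Under the same condition they bound its tracking error and dynamic regret in time-varying games. They call the condition tight because a Cournot duopoly oscillates when equality holds.

An oscillating example rules out a smaller constant, but leaves room for conditions that use more information about the game. One such condition is spectral [3], and others use network structure [4]. Some classes are understood completely. In the classical linear Cournot market, whose instability goes back to [5], every trajectory approaches the equilibrium or a two-cycle [6]. In continuous time, best response converges in all smooth strongly monotone games with bilinear interactions [7]. One might therefore expect an exact criterion for quadratic games, at least when $\rho=L\sqrt{N-1}/m$ is close to one.

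We show that exact criteria stop at the threshold of [2]. For quadratic games on boxes, we give a polynomial-time test when $\rho\le1$. We then prove that no algorithm can serve as a test when $\rho\le1+\epsilon$, even if the number of agents and the (large) dimension of their actions are fixed. In the hard games the equilibrium is easy to compute and locally exponentially stable. For scalar actions we prove that an exact test does extend slightly beyond the threshold when $N$ is large, although it is coNP-complete. Unlike the two-cycle theorem of [6], this result allows arbitrary asymmetric couplings, subject to a bound on their size.

The closest earlier result is that of Blondel, Bournez, Koiran and Tsitsiklis [8]. They use Hooper's theorem [9] to show that global convergence of saturated linear systems is undecidable. A recent counterpart for polynomial vector fields is [10]. These results require neither monotonicity nor a gain close to one. Anagnostides et al. [11] show that computing approximate performatively stable points becomes PPAD-complete just beyond a contraction threshold. They lower the gain by damping, which preserves fixed points but changes trajectories. Our problem concerns trajectories, so the main step is an *exact* simulation of a machine by an arbitrarily small perturbation of a fixed skew-symmetric coupling. From [8] we borrow the use of mortality and the idea of sending invalid configurations to the equilibrium.

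Section II states the problem. Sections III and IV treat time-invariant and time-varying games. Section V turns to scalar Cournot games, and Section VI concludes.

## II. Preliminaries and Problem Definition

### A. Quadratic Games

Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a compact box $\mathcal X_i$ and has cost
$$\mathcal C_i(x)=\tfrac12x_i^\top A_ix_i+x_i^\top(B_ix-e_i).\tag{1}$$
Here $A=\operatorname{diag}(A_i)$ is symmetric, and $B_i$ is the $i$th block row of a matrix $B$ with zero diagonal blocks. All data are rational. With scalar actions, (1) is the $N$-agent form of the Cournot model in [2], whose couplings may have either sign. We put $\mathcal X=\prod_i\mathcal X_i$ and
$$m=\lambda_{\min}\big(A+\tfrac12(B+B^\top)\big),\qquad L=\max_i\|B_i\|,\qquad \rho=\frac{L\sqrt{N-1}}m .$$
We always assume $m>0$ and write $x^*$ for the equilibrium.

The best response algorithm is $x_{t+1}=\mathcal R(x_t)$, where $\mathcal R_i(x)$ minimizes $\mathcal C_i(\cdot,x_{-i})$ over $\mathcal X_i$. Note that $A\succeq mI$ and $\|B\|\le L\sqrt{N-1}$. For $\delta=x-x'$ and $\delta^+=\mathcal R(x)-\mathcal R(x')$, adding the two optimality conditions gives
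$$m\|\delta^+\|^2\le\langle\delta^+,A\delta^+\rangle\le-\langle\delta^+,B\delta\rangle\le\rho m\|\delta^+\|\|\delta\|.\tag{2}$$
Thus $\mathcal R$ is $\rho$-Lipschitz.

### B. Problem Definition

A game is *convergent* if $x_t\to x^*$ for every real initial profile $x_1\in\mathcal X$. Our problem is to decide this from the data. We also use the static regret
$$\mathrm{SR}_i(T)=\sum_{t=1}^T\mathcal C_i(x_t)-\min_{y\in\mathcal X_i}\sum_{t=1}^T\mathcal C_i(y,x_{-i,t}).$$
For time-varying costs $\mathcal C_{i,t}$ with equilibria $x_t^*$, we follow [2] and define
$$\mathrm{Err}(T)=\sum_{t=1}^T\|x_t-x_t^*\|^2,\qquad \mathrm{DR}_i(T)=\sum_{t=1}^T\Big(\mathcal C_{i,t}(x_t)-\min_{y\in\mathcal X_i}\mathcal C_{i,t}(y,x_{-i,t})\Big),$$
$$V_T=\sum_{t=1}^T\|x_{t+1}^*-x_t^*\|^2,\qquad W_{i,T}=\sum_{t=1}^T\sup_{\mathcal X}|\mathcal C_{i,t+1}-\mathcal C_{i,t}|.$$

### C. Tools

A Turing machine is *immortal* if it runs forever from some configuration, with any state and any two-sided infinite tape allowed. Otherwise it is *mortal*. Hooper's theorem [9] states that mortality is undecidable.

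Write $[s]_+=\max\{s,0\}$ and $[s]_0^R=\min\{[s]_+,R\}$, applied coordinatewise. A function has *depth $k$* if it is computed by $k$ successive layers $y\mapsto[M_jy+b_j]_+$ followed by an affine map. Its *size* is the total dimension of these layers. Affine combinations preserve depth, and the identity $s=[s]_+-[-s]_+$ lets us add layers at will.

We also use a standard compactness fact. If the only two-sided orbit of a continuous self-map $F$ of a compact set $\mathcal Y$ is a fixed point, then all orbits converge to it uniformly. Indeed, $F$ maps $\bigcap_tF^t(\mathcal Y)$ onto itself, so this intersection is that point.

## III. Time-Invariant Games

We begin with the range in which an exact test exists. Call a coordinate *active* if $x^*$ attains one of its bounds in that coordinate.

**Proposition 1.** *Suppose that $\rho\le1$. The game (1) fails to be convergent if and only if $(\lambda A+B)v=0$ for some complex $\lambda$ with $|\lambda|=1$ and some complex $v\ne0$ that vanishes on the active coordinates. This can be decided in polynomial time.*

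*Proof.* Given $\lambda$ and $v$, scale $v$ so that it is small and $\operatorname{Re}v\ne0$. The points $x_t=x^*+\operatorname{Re}(\lambda^tv)$ lie in the same open face of $\mathcal X$ as $x^*$, and $Ax_{t+1}+Bx_t=(A+B)x^*$. They therefore form a best response trajectory. It does not converge to $x^*$, since $\lambda^t\to1$ along a subsequence.

Conversely, $\|x_t-x^*\|$ is nonincreasing by (2). Restarting a nonconvergent trajectory at one of its limit points, we may assume that $\delta_t=x_t-x^*$ has constant positive norm. Equality then holds throughout (2), so $A\delta_{t+1}=m\delta_{t+1}=-B\delta_t$. Hence $\delta_t$ is a bounded orbit of $U=-A^{-1}B$, and
$$\delta_t=\sum_\lambda\lambda^tv_\lambda+o(1)$$
for a nonempty set of distinct eigenvalues of modulus one, with eigenvectors $v_\lambda$. None of them equals $1$, because $A+B$ is invertible. Thus $\delta_t$ has time average zero. An active coordinate $j$ of $\delta_t$ is bounded and never changes sign, so its square also has time average zero. That average equals $\sum_\lambda|v_{\lambda,j}|^2$, which proves the criterion.

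For the algorithm, the complementarity conditions for $x^*$ form a convex quadratic program, and rational convex quadratic programs can be solved exactly in polynomial time [12]. Linear algebra then gives the largest $U$-invariant subspace whose vectors vanish on the active coordinates. Let $U'$ represent $U$ on it. Since $\|U\|\le1$, the game is convergent exactly when $U'$ has spectral radius below one. This holds exactly when $Q-U'^\top QU'=I$ has a unique solution and that solution is positive definite. ∎

A similar description by sinusoids appears in [7] for continuous time. To go beyond the threshold we need three lemmas. The first reduces mortality to a fixed number of affine rules, using the usual encoding of tapes by real numbers [13].

**Lemma 1.** *From a machine $\mathsf M$ one can compute rational compact boxes $Q_1,\dots,Q_{32}\subset\mathbb R^5$ and invertible rational affine maps $f_1,\dots,f_{32}$ with the following property. Write $p\to p'$ if $p\in Q_j$ and $p'=f_j(p)$ for some $j$. If $\mathsf M$ is immortal, there is an infinite chain $p_0\to p_1\to\cdots$. If $\mathsf M$ is mortal, chains have bounded length.*

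*Proof.* Let the tape symbols be $0,\dots,\sigma-1$, put $\beta=2\sigma$, and number the pairs (state, scanned symbol) from $1$ to $h_{\max}$. Represent a configuration with tape $(s_k)$ and head at $0$ by the number $h$ of its pair and by
$$\ell=\sum_{k\ge1}s_{-k}\beta^{-k},\qquad r=\sum_{k\ge1}s_k\beta^{-k}.$$
Both sums lie in $[0,\frac12]$.

We use ten letters, identified with $1,\dots,10$. Six add $\pm1$ to one of $\ell,r,h$. Two apply $(\ell,r)\mapsto(\ell/\beta,\beta r)$ or its inverse. The ninth is a *test*, which changes nothing and can be executed only if $h=0$ and $\ell,r\in[0,\frac12]$. The tenth is a separator.

Suppose that from pair $h_0$ the machine writes $s$, moves right and enters state $q$. For each symbol $s'$, form a *block* of letters that does the following, with additions performed in unit steps:

1. Subtract $h_0$ from $h$, and test.
2. Add $s$ to $\ell$, apply $(\ell,r)\mapsto(\ell/\beta,\beta r)$, subtract $s'$ from $r$, and test.
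3. Add the number of the pair $(q,s')$ to $h$.

Treat left moves symmetrically. Concatenate all blocks, with separators between them and at both ends, into a word $j_0\cdots j_k$. Put $c_0=\sum_ij_i10^i$.

A point is $p=(\ell,r,h,c,o)$, where $o\in\{0,1,2\}$ is a mode. For each letter $j$ and each mode there is a rule that requires this mode and $j\le c\le c_0$, and replaces $c$ by $(c-j)/10$. In mode 1 the rule also executes the letter, where executing the separator adds one to $o$. The 31st rule is a copy of the separator rule of mode 0 that also adds one to $o$. The last rule, the *reload*, requires $c=0$ and $o=2$, adds $c_0$ to $c$, and subtracts two from $o$. Every rule also requires $|\ell|,|r|,|h|\le\beta+h_{\max}$. Each rule is an invertible affine map restricted to a box.

An infinite computation gives an infinite chain: for each machine step, read the whole word, execute the appropriate block, and reload.

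Conversely, if chains have unbounded length, compactness gives an infinite chain. Every rule except the reload lowers $c$ by at least one, so there are infinitely many reloads. Between consecutive reloads, $c$ goes from $c_0$ to $0$. Representations in base ten with digits $1,\dots,10$ are unique, so the letters read are exactly $j_0\cdots j_k$. The mode goes from 0 to 2, so exactly one block is executed. For a right move, its tests force $h=h_0$ and $s'=\lfloor\beta r\rfloor$ at the start of the block, and similarly for a left move. The block thus performs one step of $\mathsf M$ on the tape given by the greedy base-$\beta$ expansions of $\ell$ and $r$. Digits larger than $\sigma-1$ are never scanned and may be replaced by zero. Hence $\mathsf M$ is immortal. ∎

The second lemma spreads each rule over many small steps, with no error and no growth in size. It uses Fredkin's second-order form of a reversible recurrence [14].

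**Lemma 2.** *From $\mathsf M$ and an integer $n\ge100$ one can compute rational depth-two functions $\phi:\mathbb R^{14}\to\mathbb R^{14}$ and $\Pi:\mathbb R^{14}\to[0,\infty)$ with the following properties. Call a sequence a run if*
$$w_{k+1}=w_k+\phi(w_k)/n,\qquad\Pi(w_k)=0\tag{3}$$
*throughout.*

1. *If $\mathsf M$ is immortal, there is an infinite run. Otherwise runs have bounded length.*
2. *The sizes of $\phi$ and $\Pi$ are bounded by an absolute constant. Their coefficients have a bound computable from $\mathsf M$ alone.*
3. *The zeros of $\Pi$ lie in $[-D,D]^{14}$, with $D$ computable from $\mathsf M$ alone.*

*Proof.* **Labels.** Number the triples $(j^-,j^+,\varepsilon)\in\{1,\dots,32\}^2\times\{\pm1\}$ from $1$ to $J=2048$. A point $u=(p,\alpha)\in\mathbb R^6$ has *label* $l$ if $|\alpha-l|\le\frac14$. Choose $D\ge J+1$ so that $[-D,D]^5$ contains every $Q_j$. In the rest of this paragraph and the next, all coordinates lie in $[-D,D]$. The switch
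$$\psi(r,h)=[r+h]_+-[h]_+$$
equals $r$ if $h\ge|r|$, equals $0$ if $h\le-|r|$, and always lies between $0$ and $r$. Given affine functions $g_1,\dots,g_J$ and a large constant $C$, the depth-one function
$$g_1+\sum_{l=2}^J\psi\big(g_l-g_{l-1},\,C(\alpha-l+\tfrac12)\big)\tag{4}$$
therefore equals $g_l$ wherever the label is $l$.

Put $\Gamma=4(J+1)$. By (4) there is a depth-one map $G$ such that, on label $l=(j^-,j^+,\varepsilon)$,
$$G(p,\alpha)=\varepsilon\big(f_{j^+}(p)-f_{j^-}^{-1}(p),\ \Gamma(\alpha-l)\big).\tag{5}$$
For $u=(p,\alpha)$ and $v=(p',\alpha')$, write $u\Rightarrow v$ if $u$ has a label $(j^-,j^+,\varepsilon)$ with $p\in Q_{j^+}$ and $p'=f_{j^+}(p)$. This is a system of 21 inequalities $\xi_i(u,v)\le0$ with $\xi_i$ of depth one. One inequality is $\operatorname{dist}(\alpha,\{1,\dots,J\})\le\frac14$, and (4) supplies the other twenty.

**Dynamics.** Write $w=(\zeta,u,v)$, where $\zeta=\zeta_1+\mathrm i\zeta_2$ is a clock and $u,v\in\mathbb R^6$. Let
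$$\omega=\frac{n^2+\mathrm i}{n^2-\mathrm i}=e^{\mathrm i\theta},\qquad0<\theta\le\frac2{n^2},$$
and choose a rational $E>10\max_{[-D,D]^6}\|G\|_\infty$. Define $\phi$ by the update
$$\begin{aligned}
\zeta^+&=\omega\zeta,\\
u^+&=u+\tfrac1n\big[\psi(G(v),E\operatorname{Re}\zeta)-\psi(G(v),E\operatorname{Re}(\omega^{-n}\zeta))\big],\\
v^+&=v+\tfrac1n\big[\psi(G(u),E\operatorname{Im}\zeta)-\psi(G(u),E\operatorname{Im}(\omega^{-n}\zeta))\big].
\end{aligned}\tag{6}$$
With the depth-one functions $\chi_\pm=[\,|\zeta_1\pm\zeta_2|-\frac54]_+$, put
$$\begin{aligned}
\Pi(w)={}&\sum_{j=1}^{14}[\,|w_j|-D]_++[1-|\zeta_1|-|\zeta_2|\,]_+\\
&+\sum_{i=1}^{21}\Big(\min\{\chi_+,[\xi_i(u,v)]_+\}+\min\{\chi_-,[\xi_i(v,u)]_+\}\Big).
\end{aligned}$$
For $\chi\ge0$ we have $\min\{\chi,[\xi]_+\}=[\xi]_+-[\xi-\chi]_+$. Thus $\phi$ and $\Pi$ have depth two, and properties 2 and 3 hold.

Suppose that $u,v\in[-D,D]^6$ and $|\zeta|\ge0.95$. If $\zeta$ is at least $10^\circ$ from the imaginary axis, then all $\omega^{-j}\zeta$ with $0\le j\le n$ are at least $8^\circ$ from it, on the same side. Their real parts exceed $0.1$ in modulus, so the corresponding switches are saturated and $u^+=u$. Likewise, $v$ can change only within $10^\circ$ of the real axis.

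**Mortal machines.** A run that lasts a full turn passes within $\theta$ of an axis. There $1\le|\zeta_1|+|\zeta_2|\le(1+\theta)|\zeta|$, so $|\zeta|\ge0.95$ throughout the run. At the step nearest the diagonal of quadrant I or III we have $\chi_+>0$, and hence $u\Rightarrow v$. In quadrants II and IV we similarly obtain $v\Rightarrow u$. Between the first kind of step and the second, $v$ is constant. Between the second and the first, $u$ is constant. Each quarter turn therefore extends a chain of Lemma 1 by one step, so runs have bounded length.

**Immortal machines.** Take an infinite chain in which $p_i\to p_{i+1}$ uses rule $j_i$. Let $\varepsilon_i=-1$ for $i\equiv1,2\pmod4$ and $\varepsilon_i=1$ otherwise. Let $l_i$ be the label $(j_{i-1},j_i,\varepsilon_i)$, with $j_{-1}$ arbitrary. The equations
$$\alpha_i=l_i+(\alpha_{i+1}-\alpha_{i-1})/\Gamma\quad(i\ge0),\qquad\alpha_{-1}=0,$$
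have a solution with $|\alpha_i-l_i|\le\frac14$, by contraction in the supremum norm. For $u^i=(p_i,\alpha_i)$, (5) gives
$$u^i\Rightarrow u^{i+1}\quad(i\ge0),\qquad u^{i+1}=u^{i-1}+\varepsilon_iG(u^i)\quad(i\ge1).\tag{7}$$

Start (6) at $\zeta=(1+\mathrm i)/\sqrt2$ and $(u,v)=(u^0,u^1)$. Consider a stretch on which $v$ is constant, and let $s_k=\psi(G(v),E\operatorname{Re}\zeta)$ with the clock at its position at step $k$. By telescoping,
$$u_k-\frac1n\sum_{j=k-n}^{k-1}s_j$$
is constant on this stretch. Hence $u$ changes by exactly $-G(v)$ as the clock crosses $90^\circ$, and by exactly $G(v)$ as it crosses $270^\circ$. Each coordinate stays between its old and new values. Inductively, $u$ stays in the cube and $v$ stays constant during the crossing. In the same way, $v$ changes by $-G(u)$ at $180^\circ$ and by $G(u)$ at $360^\circ$.

By (7), the pair $(u,v)$ rests successively at $(u^0,u^1)$, $(u^2,u^1)$, $(u^2,u^3)$, and so on. On the unit circle, $\chi_\pm$ is positive only within $28^\circ$ of its diagonal. There the pair is at rest and satisfies the required relation. Thus $\Pi=0$ at every step. ∎

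The third lemma implements runs by a projected affine map. An additional coordinate can remain at the value one only while the penalty $\Pi$ vanishes. We write $P_{\mathcal Y}$ for the Euclidean projection onto $\mathcal Y$.

**Lemma 3.** *There is an absolute constant $d$ with the following property. Define $H_0$ on $\mathbb R^{15}\times\mathbb R^{15}\times\mathbb R^{d-30}$ by $H_0(z,z',\cdot)=(-z',z,0)$. From $\mathsf M$ and a rational $\eta>0$ one can compute a rational box $\mathcal Y\ni0$, a rational matrix $H$ with zero diagonal, and a rational vector $b$ such that $\|H-H_0\|\le\eta$, $\|b\|\le\eta$, and $F(y)=P_{\mathcal Y}(Hy+b)$ satisfies:*

1. *$F$ has a fixed point $y^*$. In a suitable norm, $y\mapsto P_{\mathcal Y}(Hy+b')$ has Lipschitz constant at most $q<1$ near $y^*$, uniformly for $b'$ near $b$.*
2. *If $\mathsf M$ is mortal, $y^*$ is the only two-sided orbit of $F$ in $\mathcal Y$.*
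3. *If $\mathsf M$ is immortal, some orbit has $\|y_t\|\ge\frac12$ and $\|y_t-y^*\|\ge\frac12$ for all $t$.*

*Proof.* Apply Lemma 2 with $n=\nu^4$, where the integer $\nu$ will be large. Put
$$\mu=1-1/n,\qquad s(w)=n(1-\mu^2)w+\phi(w).$$
Choose $R\ge D$ with $\|s\|_\infty\le R$ on $[-D,D]^{14}$. For $z=(a,w)\in[-R,R]^{15}$, define $g=(g_a,g_w)$ by
$$\begin{aligned}
g_a(z)&=(1-\mu^2)\,[1-\Pi(w)+C(a-1)]_0^1,\\
g_w(z)&=\tfrac1n\big([s(w)+C(a-1)]_0^R-[-s(w)+C(a-1)]_0^R\big).
\end{aligned}\tag{8}$$
Take $C>2$ so large that all bracketed arguments are negative when $a\le\frac12$. Since $n(1-\mu^2)\le2$, both $R$ and $C$ can be chosen independently of $n$. Then $g=0$ for $a\le\frac12$, and $\|g\|_\infty\le R/n$ everywhere.

The function $ng$ is computed by three layers with data $(M_j,b_j)$, followed by a linear map $M_4$. The third layer has the upper limits shown in (8). The coefficients are bounded as $n$ grows, and by padding we may fix the layer dimensions independently of $\mathsf M$. On $y=(z,z',y^{(1)},y^{(2)},y^{(3)})$, define $Hy+b$ to be
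$$\Big(-\mu z'+\frac{M_4y^{(3)}}\nu,\ \ z,\ \ \frac{M_1z+b_1}\nu,\ \ \frac{M_2y^{(1)}}\nu+\frac{b_2}{\nu^2},\ \ \frac{M_3y^{(2)}}\nu+\frac{b_3}{\nu^3}\Big).\tag{9}$$
In $\mathcal Y$, the coordinates of $z,z'$ range over $[-R,R]$ and those of $y^{(1)},y^{(2)}$ over $[0,1]$. Those of $y^{(3)}$ range from zero to $\nu^{-3}$ times their limits in (8). For large $\nu$, the bounds on $H$ and $b$ hold, and the updates of $y^{(1)},y^{(2)}$ never reach their upper limits.

After $j$ steps, $y^{(j)}$ holds $\nu^{-j}$ times the $j$th layer evaluated at $z$. Since $\mu R+R/n=R$, the projection does not affect $z$ or $z'$. Every orbit therefore satisfies
$$z_{t+4}=-\mu z_{t+2}+g(z_t),\tag{10}$$
and consequently
$$z_{t+4}=\mu^2z_t-\mu g(z_{t-2})+g(z_t).\tag{11}$$

*Property 1.* Setting $z=z'=0$ determines a fixed point $y^*$. Near $(y^*,b)$, the update of $y^{(3)}$ is identically zero. The only remaining cycle of dependence among the five blocks is between $z$ and $z'$, with total gain $\mu$. The matrix of block Lipschitz constants thus has spectral radius $\sqrt\mu<1$. A weighted maximum of the block norms gives the claim.

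*Property 2.* The two-sided orbits form a compact, shift-invariant set. Choose one on which $a_0$ equals the maximum $\bar a$ of the coordinate $a$ over all such orbits and all times. Suppose that $\bar a>\frac12$. Since $g_a\ge0$ and $\Pi\ge0$, (11) gives
$$\bar a\le\mu^2\bar a+(1-\mu^2)[1+C(\bar a-1)]_0^1 .$$
As $C>1$, this forces $\bar a=1$. Equality in this estimate then gives $a_{-4}=1$ and $\Pi(w_{-4})=0$. By induction, $a_t=1$ and $\Pi(w_t)=0$ for all $t=-4,-8,\dots$.

For these $t$, (10) gives $a_{t+2}=-\mu$, so $g(z_{t+2})=0$. Moreover $\|w_t\|_\infty\le D$, so $g_w(z_t)=s(w_t)/n$. Now (11) becomes $w_{t+4}=w_t+\phi(w_t)/n$. We obtain arbitrarily long runs, contrary to mortality.

Hence $\bar a\le\frac12$, and every two-sided orbit obeys $z_{t+2}=-\mu z_t$. Boundedness in backward time implies $z_t=0$, so the orbit is $y^*$.

*Property 3.* Let $(w_k)$ be an infinite run. Start from $y^*$ with $z$ replaced by $(1,w_0)$. By (9) and (10),
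$$z_{4k}=(1,w_k),\qquad z_{4k+2}=-\mu z_{4k},\qquad z_{2k+1}=0 .$$
At every time, $z$ or $z'$ has a coordinate of modulus at least $\mu\ge\frac12$. ∎

**Theorem 1.** *Let $d$ be as in Lemma 3, and fix $N\ge2$ and a rational $\epsilon>0$. From a machine $\mathsf M$ one can compute a game (1) with $N$ agents, $\mathcal X_i\subset\mathbb R^d$, $A=I$ and $\rho\le1+\epsilon$. Its equilibrium is locally exponentially stable under best response, and:*

1. *If $\mathsf M$ is mortal, all trajectories converge exponentially and $\mathrm{SR}_i(T)$ is bounded above.*
2. *If $\mathsf M$ is immortal, some trajectory has $\|x_t-x^*\|\ge\frac12$ and $\mathrm{SR}_i(T)\ge T/20$ for all $t$, $T$ and $i$.*

*In particular, convergence and bounded regret from all initial profiles are undecidable in this class.*

*Proof.* Apply Lemma 3 with $\eta\le\frac1{10}$ and $(1+\eta)/(1-\eta)\le1+\epsilon$. Let $\mathcal X_i=\mathcal Y$ and
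$$\mathcal C_i(x)=\tfrac12\|x_i\|^2-x_i^\top(H\bar x_{-i}+b),\qquad\bar x_{-i}=\frac1{N-1}\sum_{j\ne i}x_j .$$
Then $B=-\frac{\mathbf 1\mathbf 1^\top-I}{N-1}\otimes H$. Since $H_0$ is skew-symmetric, $m\ge1-\eta$. Also $L\sqrt{N-1}=\|H\|\le1+\eta$, so $\rho\le1+\epsilon$. We have $\mathcal R_i(x)=F(\bar x_{-i})$ and $x^*=(y^*,\dots,y^*)$. Near $x^*$, the map $\mathcal R$ contracts the norm $\|\cdot\|_*$, defined as the maximum over agents of the norm in Lemma 3.

Let $\mathsf M$ be mortal, and consider a two-sided trajectory. For $N=2$ it consists of two interleaved orbits of $F$. For $N\ge3$,
$$\|x_{i,t+1}-x_{j,t+1}\|\le\frac{1+\eta}{N-1}\|x_{i,t}-x_{j,t}\|,$$
so boundedness in backward time forces all agents to follow one orbit of $F$. In both cases the trajectory is $x^*$. Thus all trajectories converge uniformly, and local contraction makes the rate exponential. Finally,
$$\mathrm{SR}_i(T)\le\sum_{t=1}^T\big(\mathcal C_i(x_t)-\mathcal C_i(x_{i,t+1},x_{-i,t})\big),$$
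and the terms are $\mathcal O(\|x_{t+1}-x_t\|)$, hence summable.

If $\mathsf M$ is immortal, let all agents follow the orbit in property 3 of Lemma 3. Each pays at least $(\frac12-\eta)\|y_t\|^2-\eta\|y_t\|\ge\frac1{20}$ per episode, whereas the action $0$ costs nothing. Hooper's theorem completes the proof. ∎

Every sufficient condition that an algorithm can check therefore misses some convergent games with $\rho\le1+\epsilon$. The obstruction lies next to the example of [2]. For $N=2$ and $H=H_0$, the coupling consists of thirty copies of its borderline duopoly, together with uncoupled coordinates.

Failure of convergence also need not be witnessed by any cycle, by a standard argument in the spirit of [8].

**Corollary 1.** *For every $N\ge2$ and $\epsilon>0$, some game (1) with $\mathcal X_i\subset\mathbb R^d$ and $\rho\le1+\epsilon$ is not convergent and has no periodic trajectory other than $x^*$.*

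*Proof.* By compactness, a mortal machine halts within a uniform time bound, and any proposed bound can be checked. The existence of a nonconstant trajectory of a given period can be checked by linear programming over the finitely many affine pieces. If every nonconvergent game of Theorem 1 had such a trajectory, running both searches in parallel would decide mortality. ∎

## IV. Time-Varying Games

We now replace $e$ in (1) by $e_t$ at episode $t$, which models changing demand. Say that best response *tracks* in a game if there are $r,K>0$ such that
$$\mathrm{Err}(T)\le K(1+V_T),\qquad\mathrm{DR}_i(T)\le K(1+V_T+W_{i,T})\tag{12}$$
for all $T$, $i$ and $x_1$, and all sequences with $\sup_t\|e_t-e\|\le r$. The first inequality is the guarantee of [2, Theorem 1].

**Theorem 2.** *In the games of Theorem 1, best response tracks if and only if $\mathsf M$ is mortal. If $\mathsf M$ is immortal, both inequalities in (12) fail already for $e_t\equiv e$. Among the games in which it tracks, no computable function of the description length bounds the constant $K$.*

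*Proof.* If $\mathsf M$ is immortal and $e_t\equiv e$, Theorem 1 gives a trajectory with $\mathrm{Err}(T)\ge T/4$ and $\mathrm{DR}_i(T)\ge\mathrm{SR}_i(T)\ge T/20$, while $V_T=W_{i,T}=0$.

Let $\mathsf M$ be mortal. By Lemma 3, there is a closed $\|\cdot\|_*$-ball $\mathcal U\subset\mathcal X$ about $x^*$ on which the perturbed best response maps are $q$-Lipschitz for small $r$. After decreasing $r$, they map $\mathcal U$ into itself, so every $x_t^*$ lies in $\mathcal U$. All unperturbed trajectories reach the ball of half the radius by a common time $t_0$. After decreasing $r$ again, uniform continuity puts all perturbed trajectories in $\mathcal U$ at time $t_0$. For $t\ge t_0$,
$$\|x_{t+1}-x_{t+1}^*\|_*^2\le q\|x_t-x_t^*\|_*^2+\frac{\|x_{t+1}^*-x_t^*\|_*^2}{1-q}.$$
Summing, as in [2], proves the first inequality in (12).

For $t\ge2$, the action $x_{i,t}$ minimizes $\mathcal C_{i,t-1}(\cdot,x_{-i,t-1})$. Changing first the cost and then the opponents' actions gives
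$$\mathcal C_{i,t}(x_t)-\mathcal C_{i,t}(x_{i,t+1},x_{-i,t})\le2\sup_{\mathcal X}|\mathcal C_{i,t}-\mathcal C_{i,t-1}|+L\|x_{t+1}-x_t\|\|x_t-x_{t-1}\|.$$
By (2), $\|x_{t+1}-x_t\|\le(1+\rho)\|x_t-x_t^*\|$. Therefore
$$\mathrm{DR}_i(T)\le\mathcal O(1)+2W_{i,T}+L(1+\rho)^2\,\mathrm{Err}(T),$$
which proves the second inequality.

Finally, suppose that $\bar K$ were a computable bound on $K$. Take $e_t\equiv e$ and $T>4\bar K$. Then $\mathsf M$ is mortal exactly when $\mathrm{Err}(T)\le\bar K$ for every $x_1$. This is a first-order statement over the real field, hence decidable, a contradiction. ∎

**Remark 1.** For $\rho<1$, the coefficient of $V_T$ in the tracking bound of [2] is $(1-\rho)^{-2}$. Just beyond the threshold, a bound of the same form can remain true with a constant that no computable formula controls.

## V. Cournot Games with Scalar Actions

In this section every $\mathcal X_i$ is an interval. We first show that an exact criterion then survives slightly beyond the threshold. The condition below admits games with $\rho>1$ once $N\ge51$.

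**Theorem 3.** *Suppose that the actions in (1) are scalar and $m\ge0.99L\sqrt N$. Then $x_{t+2}-x_t\to0$ along every trajectory. In particular, the game is convergent if and only if $x^*$ is the only fixed point of $\mathcal R^2$.*

*Proof.* Here $\mathcal R(x)=P_{\mathcal X}(Ux+A^{-1}e)$ with $U=-A^{-1}B$, and we use this formula on all of $\mathbb R^N$. The two largest singular values of $U$ satisfy
$$\sigma_1^2+\sigma_2^2\le\|U\|_F^2\le NL^2/m^2<\tfrac{50}{49}.$$
If $\sigma_1<1$, then $\mathcal R$ is a contraction. Otherwise $\sigma_1\sigma_2\le\frac17$. Write $U=\sigma_1uv^\top+E$, where $u,v$ are unit vectors, $Ev=0$ and $\|E\|=\sigma_2$.

Decompose $x=sv+y$ with $y\perp v$, and write $\mathcal R^2=(S_1,S_2)$ accordingly. For any $x,x'$,
$$\mathcal R^2(x)-\mathcal R^2(x')=\Delta_2U\Delta_1U(x-x')$$
for some diagonal matrices $\Delta_1,\Delta_2$ with entries in $[0,1]$. Thus $\mathcal R^2$ is $\frac{50}{49}$-Lipschitz in $s$ and $\frac17$-Lipschitz in $y$.

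The numbers $v^\top\Delta_ju$ lie in an interval that contains zero and has length $\sum_i|u_iv_i|\le1$. Their product is therefore at least $-\frac14$. So every difference quotient of $S_1$ in $s$ satisfies
$$\sigma_1^2(v^\top\Delta_2u)(v^\top\Delta_1u)+\sigma_1v^\top\Delta_2E\Delta_1u\ge-\tfrac{25}{98}-\tfrac17>-0.4 .$$

Let $h(s)$ be the fixed point of the contraction $y\mapsto S_2(s,y)$. Its Lipschitz constant is at most $\frac{50}{49}\cdot\frac76<1.2$. The difference quotients of $f(s)=S_1(s,h(s))-s$ are then at least $-1.4-1.2/7>-1.58$.

Along an orbit $(s_k,y_k)$ of $\mathcal R^2$, put $\delta_k=s_{k+1}-s_k$ and $\ell_k=\|y_k-h(s_k)\|$. We have
$$|\delta_k-f(s_k)|\le\ell_k/7,\qquad\ell_{k+1}\le\ell_k/7+1.2|\delta_k|,\tag{13}$$
and hence
$$\int_{s_k}^{s_{k+1}}f\ \ge\ f(s_k)\delta_k-0.79\delta_k^2\ \ge\ 0.21\delta_k^2-\ell_k|\delta_k|/7.\tag{14}$$
Let $\|\cdot\|_2$ be the Euclidean norm of a sequence over $0\le k<n$. The second inequality in (13) gives $\|\ell\|_2\le\frac76\ell_0+1.4\|\delta\|_2$. Summing (14) and applying the Cauchy–Schwarz inequality yields
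$$\int_{s_0}^{s_n}f\ \ge\ 0.01\|\delta\|_2^2-\tfrac16\ell_0\|\delta\|_2 .$$
The left side is bounded in $n$, since the orbit lies in $\mathcal X$. Thus $\delta_k$ and $\ell_k$ are square summable, and $x_{t+2}-x_t\to0$. Every limit point is consequently a fixed point of $\mathcal R^2$, which gives the criterion. ∎

**Remark 2.** The constant $0.99$ cannot be lowered to $1/\sqrt2$. Take $N$ even, $A=I$, $e=0$ and $\mathcal X_i=[-1,1]$, and split the agents into two equal groups. Put $B_{ij}=-B_{ji}=2/N$ for $i$ in the first group and $j$ in the second, with no coupling within groups. Then $m=1=L\sqrt{N/2}$, and there are trajectories of period four.

The criterion is hard to check arbitrarily close to the threshold, and decidability ends within a constant factor of it.

**Theorem 4.** *Consider games (1) with scalar actions.*

1. *For each fixed $\epsilon\in(0,0.01]$, with $N$ part of the input, convergence is coNP-complete among games with $L\sqrt N\le(1+\epsilon)m$.*
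2. *There is a fixed $N$ for which convergence is undecidable among games with $L\sqrt N\le6m$.*

*Proof.* **Part 1.** By Theorem 3, nonconvergence has a two-cycle as a witness. Guess the affine pieces containing its two points and a coordinate in which the first exceeds the second. Linear programming then checks the guess, so convergence is in coNP.

For hardness, take a 3-CNF formula in $k$ variables. We generate all assignments from one real input by iterating a tent map, as in [15]. Let $\tau(s)=2s-2[2s-1]_+$ and $s_j=\tau^{j-1}(s)$. Give the two literals of variable $j$ the values $[s_j-\frac12]_+$ and $[\frac12-s_j]_+$. Let $\Psi(s)$ be the minimum, over clauses, of the sum of their literal values. Put
$$g(s)=\min\{[s]_+,\,2^{k+1}\Psi(s)\}.$$
If the formula is unsatisfiable, then $g\equiv0$. The odd multiples of $2^{-k-1}$ in $(0,1)$ realize all assignments, with $|s_j-\frac12|\ge2^{-k-1}$ for $j\le k$. So if the formula is satisfiable, then $g(s)=s$ for some $s\in(0,1)$.

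The function $g$ has odd depth $D$, after padding, and polynomial size $S$. Use $S$ agents with actions in $[0,1]$ for its layers, scaled by powers of $\nu$ as in (9). Add $n$ agents with actions $z_i\in[-1,1]$, and let the first layer read $z_1$. With $A=I$ and $\mu=1-\nu^{-D-1}$, choose the couplings so that, after the first $D$ episodes,
$$z_{i,t+1}=P_{[-1,1]}\Big(-\frac\mu{n-1}\sum_{j\ne i}z_{j,t}+(1-\mu^2)\,g(z_{1,t-D})\Big).$$
Every coupling that involves a layer agent has modulus at most $2/\nu$ times the largest network coefficient. We can thus choose $\nu$, with polynomially many bits, so that these couplings have total operator norm at most $1/n$ and the layer updates stay below their upper limits. Then
$$m\ge1-\frac1{n-1}-\frac1n,\qquad L\le\frac1{\sqrt{n-1}}+\frac1n,\qquad N=n+S .$$
Taking $n$ to be a sufficiently large constant multiple of $S$ gives $L\sqrt N\le(1+\epsilon)m$.

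If $g\equiv0$, all $z_i$ tend to zero and the layer agents converge with them. If $g(s)=s>0$, let all $z_i$ alternate between $s$ and $-\mu s$. Since $D$ is odd and $g(-\mu s)=0$, this defines a two-cycle. The game is therefore convergent exactly when the formula is unsatisfiable.

**Part 2.** Fix an integer $k$ with $k^2\ge d$, and apply Lemma 3 with $\eta=1/(100k)$. Replace each of the thirty coordinates of $(z,z')$ by $k^2$ copies, each scaled by $1/k$, and scale their intervals likewise. Keep the other coordinates unchanged. This defines a linear isometry $\Theta:\mathbb R^d\to\mathbb R^N$ with $N=30k^2+d-30\le31k^2$.

Assign one agent to each coordinate, and set $A=I$, $B=-\Theta H\Theta^\top$ and $e=\Theta b$. The diagonal of $B$ vanishes, and $\mathcal R(x)=\Theta F(\Theta^\top x)$. By Lemma 3, the game is convergent exactly when $\mathsf M$ is mortal. Finally $m\ge0.99$ and $L\le1.01/k$, so
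$$L\sqrt N/m\le1.01\sqrt{31}/0.99<6 .\qquad∎$$

## VI. Conclusion

For strongly monotone quadratic games on boxes, $m=L\sqrt{N-1}$ is the exact limit of algorithmic tests for global convergence of simultaneous best response. A polynomial-time test exists up to this threshold. With vector actions of a fixed dimension, no test exists in any larger range of $\rho$, and the regret and tracking guarantees are undecidable there as well. With scalar actions and many agents, an exact but coNP-complete test extends slightly further.

The negative results concern guarantees over all initial profiles, and we do not claim that the nonconvergent profiles have positive measure. We have not optimized the dimension $d$. It remains open whether Theorem 3 holds whenever $m>L\sqrt{N/2}$.
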